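# One agent can reshape a stable equilibrium of opinion dynamics with topological interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time dynamics of $n$ scalar opinions in which every agent is attracted by her $k$ nearest neighbors. Equilibria made of isolated clusters are known to be unaffected by the arrival of a new agent. We show that this robustness does not extend to all structurally stable equilibria. Fix $k$ above a (very large) absolute constant, two probability distributions on $[0,1]$, and an accuracy. For all large $n$, we construct a structurally stable equilibrium that approximates the first distribution. After one suitably chosen agent is added or removed, the dynamics converges to a structurally stable equilibrium that approximates the second. For $k=18$, an explicit example shows that one removal can raise the mean opinion from $O(1/n)$ to $1$.

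## 1 Introduction

People join and leave social groups all the time, so an equilibrium of an opinion model should be tested against changes in the population. For metric bounded confidence models, such a test was introduced by Blondel, Hendrickx and Tsitsiklis [3] and extended to vector opinions in [10]. The outcome looks especially favorable when interactions are *topological*, that is, when each agent follows her $k$ nearest neighbors however far they are. This rule comes from the study of animal groups [2] and was proposed for opinions in [1].

Ceragioli, Frasca and Rossi [5] studied the *clusterizations* of the topological model, which are the equilibria where every opinion is shared by at least $k+1$ agents. They proved that a newcomer moves none of the original agents, and that a departure is harmless when all clusters have more than $k+1$ members. They also characterized the clusterizations that are *structurally stable*, meaning that small perturbations do not alter the eventual partition of the agents. Results on additions and removals for an asynchronous model appear in [8]. Other equilibria exist [4,5,8], and some of them are unstable [5]. One may hope that those which are structurally stable share the robustness of clusterizations, at least approximately when $n\gg k$. To our knowledge, this question has not been addressed.

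We give a negative answer. Theorem 1 shows that, for every fixed and sufficiently large $k$, the opinion distribution before a single arrival or departure imposes no restriction on the distribution after it. Both can be prescribed on $[0,1]$, to any accuracy in Wasserstein distance, provided $n$ is large. No control is applied, and the newcomer obeys the same rule as everyone else. Moreover, the initial and final equilibria withstand perturbations of order $1/n$ in all opinions at once, which is the best possible order. This is a worst-case result: the equilibrium and the agent are chosen for the purpose, and the required $k$ is very large. We therefore also give an elementary example with $k=18$, in which one departure brings the whole population to the opinion of 19 extremists.

The main construction lengthens the four-group equilibrium of [5] (see also [8, Example 1]) into a chain that works like a row of dominoes. Each domino is a group of agents that exchanges some neighbors on one side for neighbors on the other. The difficulty is to keep $k$ fixed while the row becomes arbitrarily long: every domino must fall, none may rise again, and the accumulated motion must not break the chain. For large $k$ our equations resemble the bistable diffusion lattice of Helmers and Herrmann [7]. From their work we borrow the description of successive transitions by heat kernels, and the idea of resolving ties in the direction of motion.

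Section 2 recalls the model, Section 3 contains the constructions and proofs, and Section 4 comments on the results.

## 2 Mathematical model

Let $1\le k<n$ and put $m=k+1$. Given $x\in\mathbb R^n$, let $\mathcal N_i$ consist of the $k$ agents other than $i$ whose opinions are closest to $x_i$, with ties resolved in favor of lower indices. The dynamics is

$$\dot x_i=F_i(x):=\sum_{\ell\in\mathcal N_i}(x_\ell-x_i).\tag{1}$$

As in [5], a *solution* is a continuous, piecewise smooth curve whose right derivative equals $F$ at every time. We shall prove existence and uniqueness on $[0,\infty)$ for all initial conditions that we use. An added agent receives index $n+1$, and a removal preserves the order of the other indices.

A *group* is a maximal set of agents with the same opinion. A group of at least $m$ agents never moves. An *equilibrium* is a zero of $F$. Extending the definition of [5] beyond clusterizations, we call an equilibrium $\bar x$ *structurally stable with radius* $r>0$ if every $x$ with $\|x-\bar x\|_\infty<r$ generates a unique solution, and this solution converges to an equilibrium with the same groups as $\bar x$.

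We compare a state $x$ with a probability measure $\mu$ by the Wasserstein distance

$$W(x,\mu)=\int_0^1|Q_x(u)-Q_\mu(u)|\,du,$$

where $Q_\mu$ is the quantile function of $\mu$ and $Q_x$ is that of the empirical distribution of $x$.

## 3 Analysis

We begin with a criterion for stability and the example with $k=18$. We then build the row of dominoes, analyze its fall, and deduce the main theorem. Standard convergence properties of linear averaging on a fixed graph [6] are used freely.

### 3.1 Equilibria

Call a state *regular* if, whenever $j\in\mathcal N_i$ and $\ell\notin\mathcal N_i\cup\{i\}$ are equally far from $i$, we have $x_j=x_\ell\ne x_i$. Its *margin* $\eta$ is the least positive number among the distances between opinions and the differences $|x_\ell-x_i|-|x_j-x_i|$ with $j\in\mathcal N_i$ and $\ell\notin\mathcal N_i\cup\{i\}$.

At a regular state $\bar x$, the set $\mathcal N_i\cup\{i\}$ consists of some consecutive whole groups and possibly part of one more. If $\|x-\bar x\|_\infty<\eta/4$, agent $i$ selects the same whole groups and the nearest members of the same partial group. Writing $x_{(1)}\le\dots\le x_{(n)}$ for the sorted opinions, we have on this ball

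$$F_i(x)=x_{(u_i)}+\dots+x_{(u_i+k)}-mx_i,\tag{2}$$

where $u_i$ depends only on the group of $i$ in $\bar x$. In particular, $F$ is Lipschitz near regular states.

**Proposition 1 (Structural stability).** *A regular equilibrium $\bar x$ with margin $\eta$ and exactly two groups of size $m$ is structurally stable with radius $\eta/4$.*

*Proof.* Number the agents in increasing order of their perturbed opinions, and replace $x_{(u)}$ by $x_u$ in (2). This gives a linear averaging system with equilibrium $\bar x$, along which $\|x-\bar x\|_\infty$ does not increase. Differences within a group of $\bar x$ are multiplied by $e^{-mt}$, so the order is preserved. The linear solution is therefore the unique solution of (1).

Consider any set of agents that contains all the neighbors of its members in the linear system. Since $\bar x$ is an equilibrium, a member with the largest or the smallest $\bar x_i$ belongs to a group of size $m$. Thus the two groups of size $m$ are the extreme ones, and every agent has a directed path to one of them. These two groups converge to their initial means, which are distinct. The whole system then converges to its unique equilibrium with these extreme values, which is an increasing affine image of $\bar x$. ∎

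Our examples are *chains*. Their groups, called *sites*, lie at $0=y_0<y_1<\dots<y_{N+1}=1$ initially, with gaps $g_j=y_{j+1}-y_j$. An agent of site $j$ has $l_j$ neighbors in site $j-1$, has $r_j$ neighbors in site $j+1$, and has all her other neighbors in her own site. Hence

$$\dot y_j=r_jg_j-l_jg_{j-1}.\tag{3}$$

We shall repeatedly solve (3) with frozen coefficients, and then check that the state stays regular with the assumed neighborhoods. For as long as it does, we have found the unique solution of (1).

### 3.2 Special case $k=18$

**Proposition 2 (Collapse after one removal).** *Let $k=18$ and $n=7N+38$ with $N\ge2$. There is a structurally stable equilibrium in $[0,1]^n$ with mean opinion below $37/n$ such that, after the removal of an agent with opinion $0$, all opinions converge to $1$.*

*Proof.* Put 19 agents in sites $0$ and $N+1$, and 7 agents in every other site. Suppose that

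$$g_1<g_0<g_1+g_2,\qquad g_{j-1}<g_j<g_{j-1}+g_{j-2}\quad(2\le j\le N).\tag{4}$$

Then the state is regular, with $(l_1,r_1)=(5,7)$ and $(l_j,r_j)=(7,5)$ for $2\le j\le N$. The gaps $g_1=\frac57g_0$ and $g_j=\frac75g_{j-1}$ satisfy (4) and give an equilibrium, to which Proposition 1 applies. For $j\ge1$ we have $y_j=\big(\frac52(\frac75)^{j-1}-\frac{11}{10}\big)g_1$, so $y_j\le\frac57y_{j+1}$. The sum of all opinions is thus at most $19+7\cdot\frac52<37$.

After the removal, $r_0=1$ and the other coefficients are unchanged. Along (3), both $g$ and $-\dot g$ solve the linear system

$$\dot g_j=r_{j+1}g_{j+1}-(l_{j+1}+r_j)g_j+l_jg_{j-1},$$

whose off-diagonal coefficients are nonnegative. Initially $g>0$ and $-\dot g=(g_0,0,\dots,0)$. Hence $g>0$ and $\dot g\le0$ at all times, and therefore $g_0=\dot y_0\ge\dot y_1\ge\dots\ge\dot y_{N+1}=0$. By (3),

$$0\le7g_1-5g_0\le g_0,\qquad 0\le5g_j-7g_{j-1}\le g_0\quad(2\le j\le N).$$

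It follows that $g_1<g_0\le g_2$, that $g_j>g_{j-1}$ for $j\ge2$, and that $g_2-g_1\le\frac25g_1+\frac15g_0<g_0$. For $j\ge3$ we have $g_0\le\frac75g_{j-2}$, and so

$$g_j-g_{j-1}\le\tfrac25g_{j-1}+\tfrac15g_0\le\tfrac{14}{25}g_{j-2}+\tfrac7{25}g_0\le\tfrac{119}{125}g_{j-2}.$$

Thus (4) holds forever. Site $N+1$ does not move and is reachable from every site, so all opinions converge to $1$. ∎

This example destroys a group of size $m$, which an addition cannot do. Its smallest gaps are also exponentially small in $n$. The next construction avoids both features.

### 3.3 Chains of switches

**Constants.** The heat kernel on $\mathbb Z$ is

$$h_\tau(u)=\frac1\pi\int_0^\pi e^{-2\tau(1-\cos\varphi)}\cos(u\varphi)\,d\varphi=e^{-2\tau}\sum_{i\ge0}\frac{\tau^{|u|+2i}}{i!\,(|u|+i)!}.$$

Fix $T\ge1$ with $h_T(0)\le1/50$. Next, fix a sufficiently large multiple $d$ of 6, and set

$$E=\lceil d!/(2T)^d\rceil,\qquad\text{so that}\qquad\log E=d\log d-O(d).$$

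Inequalities that involve only $T,d,E$ are claimed for large $d$. Finally, take $m$ sufficiently large in terms of $T$ and $d$. In Sections 3.3 and 3.4, $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, *uniformly in the site, the time, the length of the chain and the choice of surpluses below*. Put

$$a=\lfloor m/3\rfloor+1,\qquad c=m-2a,\qquad\delta=a-c\in\{1,2,3\}.$$

**Triples.** Sites $0$ and $N+1$ have $m$ agents each. The other sites form consecutive *triples* of sizes $(a,c+s,a)$, where the integer $s\in[0,2E]$ is the *surplus* of the triple.

All ratios $\rho_j=g_j/g_{j-1}$ will be $1+o(1)$. An agent therefore selects her own site, then the whole nearer adjacent site, and then completes her neighborhood from the other adjacent site. We say that site $j$ *leans left* (L) if $\rho_j>1$, and *leans right* (R) if $\rho_j<1$. Provided that site $1$ leans right and site $N$ leans left, the coefficients and their differences $\theta_j=r_j-l_j$ are as follows.

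| Position in the triple | $(l_j,r_j)$ if L | $\theta_j$ if L | $(l_j,r_j)$ if R | $\theta_j$ if R |
|---|---|---|---|---|
| first | $(a,\,c)$ | $-\delta$ | $(a-s,\,c+s)$ | $2s-\delta$ |
| middle | $(a,\,a-s)$ | $-s$ | $(a-s,\,a)$ | $s$ |
| last | $(c+s,\,a-s)$ | $\delta-2s$ | $(c,\,a)$ | $\delta$ |

A triple with $s=0$ is *plain*. Its leanings affect neither the neighborhoods nor regularity. In a triple with $s\ge2$, the equilibrium ratio $\rho_j=l_j/r_j$ is consistent with either leaning at each site.

**Layout.** Let $P\ge1$ and $N=9+(2P+1)d$, and choose integers $s_1,\dots,s_{2P}\in[E,2E]$. All triples are plain except the following ones, where $1\le i\le2P$.

| Sites | Name | Surplus | Initial leanings | Final leanings |
|---|---|---|---|---|
| $1,2,3$ and $10,11,12$ | passive | $E$ | RRL | RRL |
| $7,8,9$ | switch $0$ | $s_0=E$ | ∗LL | RLL |
| $7+id,\,8+id,\,9+id$, with $i$ odd | switch $i$ | $s_i$ | RLR | RLL |
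| $7+id,\,8+id,\,9+id$, with $i$ even | switch $i$ | $s_i$ | LRL | RRL |
| $N-2,\,N-1,\,N$ | passive | $E$ or $E+1$ | RRL | RRL |

The *trigger* of switch $i$ is the site whose leaning is due to change, namely $p_i=7+id$ for even $i$ and $p_i=9+id$ for odd $i$. The switch *falls* when this change happens, and is *standing* until then. We give the lowest indices to the agents of the middle sites. A trigger that is equidistant from its two adjacent sites then has its final coefficients.

**The split site.** The symbol ∗ indicates that site 7 is split in two, which makes it sensitive to a single agent. Let

$$b=\lceil\delta m/(2E)\rceil-1,\qquad f=b/a,\qquad\text{so that}\qquad fE=\tfrac32\delta+o(1).$$

Site 7 has $a-b$ agents at $y^-$, leaning left, and $b$ agents at $y^+=y^-+z$, leaning right. We write $y_7=y^-+fz$ for its mean. The two parts, as well as sites 6 and 8, select the whole of site 7. Hence (3) remains valid for $j\ne7$, while

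$$\dot y^-=ay_6+ay_7+cy_8-my^-,\qquad\dot y^+=(a-E)y_6+ay_7+(c+E)y_8-my^+.$$

Equivalently, (3) also holds for $j=7$, with

$$(l_7,r_7)=(a-fE,\;c+fE),\qquad\dot z=EG-mz,\qquad G=g_6+g_7.\tag{5}$$

Switch 0 falls when the lower part turns right. From then on $(l_7,r_7)=(a-E,c+E)$ and $\dot z=-mz$.

**The initial equilibrium.** Define $\bar x$ by $\rho_j=l_j/r_j$, with the initial coefficients, and $z=EG/m$. Only the neighborhoods around site 7 need to be checked. From $g_6=G(c+fE)/(a+c)$ we obtain

$$y_6+y_8-2y^-=G\,\frac{\delta-2bE/m}{a+c}\in(0,2z).$$

So the lower part does lean left, and the upper part right. Moreover, $g_8-g_7=Eg_7/(a-E)$ exceeds $fz=(\delta+o(1))g_7/a$, so site 8 is closer to both parts than to site 9. As $z/g_6=o(1)$, no other neighborhood is affected. Thus $\bar x$ is a regular equilibrium.

### 3.4 Dynamical properties

We measure the distance from equilibrium by

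$$w_j=\dot y_j/g_{j-1}=r_j\rho_j-l_j\quad(1\le j\le N),\qquad w_0=w_{N+1}=0.$$

An unsplit site leans right if $w_j<\theta_j$, and left if $w_j>\theta_j$. A site in a triple of surplus $s>0$ is called *safe* if $|w_j|\le\frac34s$. By the first table, a safe unsplit site keeps its leaning, unless it is a standing trigger. A standing trigger $p_i$ with $i\ge1$ keeps its leaning until $w_{p_i}$ reaches $(-1)^{i-1}\delta$.

Let $\phi_j(w)=r_jw/(l_j+w)$ and $\phi_0=0$. By (3), $\dot g_j/g_j=w_{j+1}-\phi_j(w_j)$. We use the time $\tau=at$ and denote derivatives in $\tau$ by a prime. With frozen coefficients, we get the exact equation

$$w_j'=\frac{l_j+w_j}{a}\Big[w_{j+1}-\phi_j(w_j)-w_j+\phi_{j-1}(w_{j-1})\Big].\tag{6}$$

As long as $\|w\|_\infty\le6E$, the gaps stay positive and $\rho_j=1+o(1)$, as we assumed.

Write $(\Delta w)_j=w_{j+1}-2w_j+w_{j-1}$ for the Dirichlet Laplacian on $\{1,\dots,N\}$. To measure decay to the right of a site $p$, we use the norm $[w]_p=\max_jd^{\,j-p}|w_j|$.

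**Lemma 1 (Short times).** *Let $w$ solve (6) with $\|w(0)\|_\infty\le5E$. For $0\le\tau\le3T$, we have $\|w(\tau)\|_\infty\le6E$ and*

$$w'=\Delta w+o(1),\qquad w(\tau)=e^{\tau\Delta}w(0)+o(1),\qquad[w(\tau)]_p\le e^{3d\tau}[w(0)]_p.$$

*The last bound also holds for all solutions of $w'=\Delta w$.*

*Proof.* While $\|w\|_\infty\le6E$, equation (6) has the form

$$w_j'=(1+o(1))w_{j+1}-(2+o(1))w_j+(1+o(1))w_{j-1}.$$

This gives the first formula. The second follows by variation of constants, since $e^{\tau\Delta}$ does not increase the maximum norm. In particular, the bound $6E$ is never reached. Finally, $[w']_p\le(2/d+3+2d)[w]_p\le3d[w]_p$ for both equations, and Gronwall's lemma applies. ∎

Let $q_\tau(j,p)$ denote the entries of $e^{\tau\Delta}$, and let $u=|j-p|$. We need the following standard bounds:

$$e^{-2\tau}\frac{\tau^u}{u!}\le q_\tau(j,p)\le h_\tau(u)\le\frac{\tau^u}{u!},\tag{7}$$

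$$q_\tau(j,p)\le\tfrac13\ \text{ if }j\ne p,\qquad q_\tau(j,p)\le\tfrac1{50}\ \text{ if }\tau\ge T,\qquad\partial_\tau q_\tau(p,p)\le-2e^{-4\tau}.\tag{8}$$

To obtain (7), expand $e^{\tau(\Delta+2I)}$ as a sum over walks and use $(u+i)!\ge u!\,i!$. The first two bounds in (8) hold because $h_\tau$ is even, sums to one and is largest at $0$, and because $h_\tau(0)$ decreases in $\tau$. The third holds because $\Delta$ is symmetric, with spectrum in $[-4,0]$ and diagonal entries $-2$.

Lemma 1 only covers bounded times, whereas the duration of the cascade grows with $P$. The next lemma controls the part of the chain that has already fallen, for all times.

**Lemma 2 (Barriers).** *There are numbers $\omega_j^-\in[-E/2,-E/8]$ and $\omega_j^+\in[E/8,E/2]$, for $1\le j\le N+1$, with the following property. Let $J\le N+1$. Suppose that, on some time interval, the sites $j<J$ have their final coefficients and $|w_J|\le E/8$. If $\omega_j^-\le w_j\le\omega_j^+$ for all $j<J$ at the start of the interval, then this holds throughout.*

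*Proof.* We use the final coefficients. Let $\lambda=E^2/(16a)$, and define

$$\omega_1^+=E/4,\qquad\omega_{j+1}^+=\phi_j(\omega_j^+)+\lambda.$$

While $0\le\omega_j^+\le E$, we have

$$a(\omega_{j+1}^+-\omega_j^+)=E^2/16+\theta_j\omega_j^+-(\omega_j^+)^2+o(1).$$

In particular, $\omega^+$ varies by $o(1)$ over $d$ steps. Among any $d$ consecutive sites, at most nine lie in triples that are not plain. The sum of $|\theta_j|$ over these $d$ sites is therefore at most $3d+36E\le dE/100$. For $0\le\omega_j^+\le E/2$, it follows that

$$\Big|a(\omega_{j+d}^+-\omega_j^+)-d\big(E^2/16-(\omega_j^+)^2\big)\Big|\le dE^2/200+o(1).$$

The increment over $d$ steps is thus positive if $\omega_j^+\le E/5$, and negative if $\omega_j^+\ge E/3$. By induction, the whole sequence lies in $[E/5-o(1),E/3+o(1)]$.

For the lower barrier, define backwards

$$\chi_N=E/4,\qquad\chi_{j-1}=\frac{l_j\chi_j}{r_j+\chi_j}+\lambda.$$

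This is the same recursion with $l$ and $r$ exchanged, so it obeys the same bounds. Set $\omega_{j+1}^-=\lambda-\chi_j$ for $0\le j\le N$. Then $\phi_j(\omega_j^-)=-\chi_j$ for $j\ge1$, so $\omega_{j+1}^-=\phi_j(\omega_j^-)+\lambda$ as well.

At $w=\omega^\pm$, the bracket in (6) vanishes for $j\ge2$. For $j=1$ it equals $\lambda-\omega_1^\pm$, which is negative for $\omega^+$ and positive for $\omega^-$. The right-hand side of (6) is locally Lipschitz and increasing in $w_{j-1}$ and $w_{j+1}$, and $\omega_J^-\le w_J\le\omega_J^+$. Hence the vector field points weakly inwards on every face of the box $\prod_{j<J}[\omega_j^-,\omega_j^+]$, and the box is invariant (Kamke's comparison principle, see [9]). ∎

We next follow the split site. Let $\sigma=a(y_6+y_8-2y^-)/g_6$. The lower part leans left when $\sigma>0$, and both parts lean right when $\sigma<0$.

**Lemma 3 (Split site).** *Start from the positions of $\bar x$, and suppose that $\|w\|_\infty\le6E$ up to the current time.*

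1. *Before switch $0$ falls, $\sigma=w_7+o(1)$, and the upper part leans right if site $7$ is safe.*
2. *After it falls, $\sigma'<0$ whenever $w_7'<0$, and $\sigma<0$ whenever site $7$ is safe.*
3. *If site $8$ is safe, it is strictly closer to both parts than to site $9$. The splitting affects no other neighborhood.*

*Proof.* Let $\zeta=az/g_6>0$. Then

$$\sigma=\frac a{r_7}(w_7-\theta_7)+2f\zeta,$$

and the corresponding quantity for the upper part is $\sigma-2\zeta$.

Initially $\zeta=2E/3+o(1)$. Before the fall, (5) gives $\zeta'=2E-(3+o(1))\zeta+o(1)$, so this estimate persists. Hence $f\zeta=\delta+o(1)$, while $\theta_7=2fE-\delta=2\delta+o(1)$. This proves Claim 1.

After the fall, $\zeta'=-(3+o(1))\zeta<0$ and $\theta_7=2E-\delta$. This proves Claim 2.

The condition on site 8 reads $a(\rho_8-1)>f\zeta/\rho_7$. Its left side is $w_8+E+o(1)$, and its right side is at most $\delta+o(1)$. Finally, $z/g_6=o(1)$ at all times, which completes Claim 3. ∎

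**Proposition 3 (Cascade).** *Let $k$ exceed a sufficiently large absolute constant, and let $P$ and the surpluses be as in Section 3.3. In the state $\bar x$, either add an agent to site $2$ or remove an agent from site $11$. Then (1) has a unique solution. The switches fall in the order $0,1,\dots,2P$, no other leaning changes outside the plain triples, and the solution converges to the equilibrium chain with the final leanings.*

*Proof.* The disruption changes the surplus of one passive triple to $E+1$ or $E-1$. The final coefficients, in Lemma 2 and below, include this change. We show by induction that each trigger $p_i$ reaches its tie at a time $\tau_i$, that the only earlier changes are the falls of switches $0,\dots,i-1$, and that just before the fall

$$\omega_j^-\le w_j\le\omega_j^+\quad(1\le j\le N),\qquad[w]_{p_i}\le e^{10dT}.\tag{9}$$

*The first fall.* By the first table, $w(0)=v+o(1)$, where

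$$(v_1,v_2,v_3)=(2,1,-2)\ \text{ after the addition},\qquad(v_{10},v_{11},v_{12})=(-2,-1,2)\ \text{ after the removal}.$$

All other entries of $v$ and of $w(0)$ are exactly zero. In the two cases, $(e^{\tau\Delta}v)_7$ equals $-2\tau^4/4!+O(\tau^5)$ and $-2\tau^3/3!+O(\tau^4)$ respectively, with absolute constants. So there is an absolute $\tau_*\in(0,1]$ at which it lies below a negative absolute constant.

By Lemmas 1 and 3, $\sigma(\tau_*)<0$ along the frozen system. Since $\sigma(0)>0$, the function $\sigma$ has a first zero $\tau_0<\tau_*$. Up to that time, $\|w\|_\infty\le3$ and $[w]_7\le3d^5e^{3d}\le e^{10dT}$. Thus all sites outside the plain triples are safe, and $|w_{p_i}|\le e^{10dT}d^{-d}<1$ for $i\ge1$. No other leaning changes, and (9) holds for $i=0$.

*The effect of a fall.* Suppose that (9) holds for $i$. Write $p=p_i$ and reset the clock to $\tau_i=0$. The fall changes only the entry $w_p$, which jumps by

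$$K=(-1)^is_i(1+\rho_p)\ \text{ if }i\ge1,\qquad K=(1-f)E(1+\rho_7)\ \text{ if }i=0.$$

So $K$ has sign $(-1)^i$, and $E\le|K|\le2s_i+1\le4E+1$. After the jump, $\|w\|_\infty\le5E$. Solve (6) on $[0,3T]$ with the new coefficients frozen. By Lemma 1 and (9),

$$w_j(\tau)=Kq_\tau(j,p)+\xi_j(\tau),\qquad|\xi_j(\tau)|\le e^{19dT}d^{\,p-j}+o(1).$$

Since $\log E=d\log d-O(d)$, we deduce that

$$|\xi_j|\le e^{-12T}E/100\ \text{ for }j\ge p-d/2,\qquad|\xi_j|\le1/4\ \text{ for }j\ge p+d/2.\tag{10}$$

We now check all leanings on $[0,3T]$.

(a) *The trigger that has just fallen.* We have $w_p'=K\,\partial_\tau q_\tau(p,p)+(\Delta\xi)_p+o(1)$. By (8) and (10),

$$(-1)^iw_p'\le-2Ee^{-12T}+4Ee^{-12T}/100+o(1)<0.$$

The trigger therefore leaves its tie with nonzero speed towards its final leaning, and does not return. For $i=0$ we use Claim 2 of Lemma 3 here.

(b) *Nearby sites.* If $0<|j-p|<d/2$, then (8) and (10) give $|w_j|\le|K|/3+E/100\le\frac34(s_i-1)$. Every triple that meets this range is plain or has surplus at least $s_i-1$. In the latter case the site is safe.

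(c) *Distant sites.* Let $J=p-d/2$. If $j=J$ or $j\ge p+d/2$, then (7) and (10) give

$$|w_j|\le5E\,\frac{(3T)^{d/2}}{(d/2)!}+\frac E{100}\le\frac E8.$$

The sites $1\le j<J$, if there are any, have their final coefficients. By Lemma 2 they stay between the barriers. Hence all distant sites outside the plain triples are safe.

(d) *Standing triggers.* The triggers after the next one are at distance at least $2d$ from $p$. For them,

$$|w_j|\le5E\,\frac{(3T)^{2d}}{(2d)!}+\frac14<1,$$

so they remain standing. If $i<2P$, the next trigger is at distance $D=d\pm2$. By (7) and the choice of $E$, for a constant $C$ depending only on $T$,

$$|K|\,q_\tau(p_{i+1},p)\le5E\,\frac{T^D}{D!}\le Cd^22^{-d}\le\frac14\qquad(\tau\le T),$$

$$|K|\,q_{3T}(p_{i+1},p)\ge Ee^{-6T}\frac{(3T)^D}{D!}\ge\frac{(3/2)^d}{Cd^2}\ge4.$$

By (10), $w_{p_{i+1}}$ first reaches its threshold $(-1)^i\delta$ at a time $\tau_{i+1}\in(T,3T)$. By (a)–(d) and Lemma 3, the frozen neighborhoods are the true ones until then.

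*Closing the induction.* For $T\le\tau\le3T$ and $j\ge J$, we have $|w_j|\le5E/50+E/100\le E/8$ by (8) and (10). Together with (c), this places all of $w$ between the barriers. If $i<2P$, Lemma 1 and the inequalities $e^{10dT}\le E\le d^{\,d-2}$ also give

$$[w(\tau_{i+1})]_{p_{i+1}}=d^{-D}[w(\tau_{i+1})]_p\le d^{-D}e^{9dT}\big(e^{10dT}+5E\big)\le6e^{9dT}\le e^{10dT}.$$

This is (9) for $i+1$. Its constants do not depend on $i$, so one choice of $d$ and one lower bound on $m$ serve for every $P$.

*Convergence.* At time $3T$ after the last fall, $w$ lies between the barriers and all coefficients are final. Lemma 2 with $J=N+1$ keeps it there forever, so the coefficients never change again. The linear system (3), whose end sites are fixed, converges to its equilibrium, and $z\to0$.

*Uniqueness.* By our choice of indices, the curve we have built has right derivative $F$ also at the times $\tau_i$. At all other times it is regular, so no other solution can branch off there. At time $\tau_i$, any solution through the same state has the same right derivative. By (a), it immediately enters the region where the agents of the trigger strictly prefer the middle site of their switch. In that region $F$ agrees locally with a single Lipschitz field of the form (2), so the two solutions coincide. ∎

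The choice of indices matters only at the $2P+1$ instants $\tau_i$. Under any other tie-breaking rule, the same curve satisfies (1) at all other times. It is then a Carathéodory solution in the sense of [4].

### 3.5 Stability without robustness

It remains to choose the surpluses. The key fact is that a pair of switches can widen the subsequent gaps before the cascade and narrow them after it.

**Theorem 1 (Arbitrary effect of one agent).** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, let $\mu$ and $\nu$ be probability measures on $[0,1]$, and let $\varepsilon>0$. Then there is $\gamma>0$ such that, for every sufficiently large $n$, some equilibrium $\bar x\in[0,1]^n$ of (1) satisfies the following.*

1. *$W(\bar x,\mu)<\varepsilon$.*
2. *After the addition of one agent with a suitable opinion in $[0,1]$, there is a unique solution, and it converges to an equilibrium $x^+$ with $W(x^+,\nu)<\varepsilon$.*
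3. *After the removal of one suitable agent from $\bar x$, there is a unique solution, and it converges to an equilibrium $x^-$ with $W(x^-,\nu)<\varepsilon$.*
4. *The equilibria $\bar x$, $x^+$ and $x^-$ are structurally stable with radius $\gamma/n$.*

*Proof.* Take $k_0$ from Proposition 3. At equilibrium, the ratio of the gap following a triple to the gap preceding it is the product of its three ratios $l_j/r_j$. We call it the *gain* of the triple. A plain triple has gain 1, and the first table gives

$$\mathrm{RLR}:\ \frac c{c+s},\qquad\mathrm{LRL}:\ \frac{c+s}c,\qquad\mathrm{RLL}:\ \frac a{a-s},\qquad\mathrm{RRL}:\ \frac{a-s}a.$$

For $1\le i\le P$, let *cell* $i$ consist of the $2d$ sites starting with the first site of switch $2i-1$. If its two switches have surpluses $(s,s')$, its gain is $(c+s')/(c+s)$ before the cascade and $(a-s')/(a-s)$ after it. Put

$$A=\frac{c+2E}{c+E}>1,\qquad B=\frac{a-E}{a-2E}>1.$$

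An *up* cell, with surpluses $(E,2E)$, has gain $A$ before and $B^{-1}$ after. A *down* cell, with surpluses $(2E,E)$, has gains $A^{-1}$ and $B$. A cell with equal surpluses has gain 1 in both equilibria.

Let $H:[0,1]\to\mathbb Z$ be a step function with finitely many jumps, all in $(0,1)$. For a jump of size $\pm j$ at $u$, place $j$ consecutive up or down cells starting at cell $\lfloor uP\rfloor$. Give all other cells the surpluses $(E,E)$. For large $P$, the number of agents is $PS+C_H$, where $S=2dm/3+2E$ and $C_H$ does not depend on $P$. Every large $n$ can be reached by changing fewer than $S$ cells from $(E,E)$ to $(E+1,E+1)$ and, if parity requires it, giving surplus $E+1$ to the last passive triple. Proposition 3 applies to the resulting $\bar x$ and provides the limits $x^\pm$.

Now keep $k$ and $H$ fixed and let $n\to\infty$. With a bounded number of exceptions, cell $i$ contains $S$ agents and has length $\Lambda_nA^{H(i/P)}$ in $\bar x$, for a common factor $\Lambda_n$. Every gap of the chain lies between two positive constant multiples of $\Lambda_n$. Since the total length is 1, we have $P\Lambda_n\to1/\int_0^1A^H$. The same reasoning applies to $x^\pm$, with $B^{-1}$ in place of $A$. Therefore, pointwise on $(0,1)$ and in $L^1$,

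$$Q_{\bar x}(u)\to\frac{\int_0^uA^{H}}{\int_0^1A^{H}},\qquad Q_{x^\pm}(u)\to\frac{\int_0^uB^{-H}}{\int_0^1B^{-H}}.\tag{11}$$

The three equilibria are regular and have exactly two groups of size $m$. Their gaps are of order $1/n$, and the ratios $\rho_j$ and $z/g_6$ range over a finite set that does not depend on $n$. Their margins are thus at least a positive constant times $1/n$. Claim 4 follows from Proposition 1.

Finally, we choose $H$. The functions $Q_\mu$ and $Q_\nu$ are nondecreasing with values in $[0,1]$. For large $M$, there are therefore $2M$ distinct points $\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M\in(0,1)$ such that the staircases

$$u\mapsto\tfrac1M\#\{i:\alpha_i\le u\},\qquad u\mapsto\tfrac1M\#\{i:\beta_i\le u\}$$

are within $\varepsilon/2$ of $Q_\mu$ and $Q_\nu$, respectively, in $L^1$. For a large integer $L$, let $H=L$ on the intervals $[\alpha_i,\alpha_i+1/L]$, let $H=-L$ on the intervals $[\beta_i,\beta_i+1/L]$, and let $H=0$ elsewhere. As $L\to\infty$, both $A^L/L$ and $B^L/L$ diverge, so the two limits in (11) converge in $L^1$ to the two staircases. Fixing $L$ large and then taking $n$ large proves Claims 1–3. ∎

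Both the size of the effect and the order of the radius are optimal. If $\mu$ and $\nu$ are the point masses at $0$ and $1$, the mean opinion moves from below $\varepsilon$ to above $1-\varepsilon$, while no opinion can leave $[0,1]$. As for the radius, every state in $[0,1]^n$ with $n\ge2m$ has $2m$ agents in an interval of length $O(k/n)$. Moving them to one point, or to two points with $m$ agents each, produces different partitions that last forever. Hence no equilibrium, not even a clusterization, has a radius of larger order than $k/n$.

## 4 Conclusion

The comparison in [5] shows that topological clusterizations resist newcomers better than metric ones. When all structurally stable equilibria are considered, the worst-case comparison for the mean opinion is reversed. The metric dynamics preserves the mean [4, Proposition 5], so one arrival or departure in $[0,1]$ shifts it by $O(1/n)$. With topological interactions and fixed $k\ge k_0$, the shift can be arbitrarily close to 1. Limited attention can thus make a group insensitive to outsiders, but it can also pass a single change of neighbors along the whole population.

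Some restriction on $k$ is necessary, because all equilibria are clusterizations when $k=1$ [5]. We have not tried to optimize $k_0$, and the least $k$ for which the conclusion of Theorem 1 holds remains unknown. Our equilibria have open sets of initial conditions converging to affine copies of them, but we make no claim about how often such chains arise from random initial opinions.
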